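# Two-description Scalar Quantizers with Arbitrary Codecells: High-resolution Bounds, and Sharp Asymptotics When One Channel Is Much More Reliable

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the least mean squared error of a fixed-rate two-description scalar quantizer (2DSQ) when neither the codecells nor the index assignment is restricted. The source has a positive continuous density on a compact interval. The common rate of the descriptions tends to infinity first, and the channel loss probabilities $p_1,p_2$ are varied afterwards. When $p_1\to0$ and $p_2\gg\sqrt{p_1}$, we determine the optimum exactly through the term of order $\sqrt{p_1}$. It is attained by central codecells whose lengths follow a semicircle. When $p_1\ll p_2\ll\sqrt{p_1}$, we determine the optimum to within $0.09$ dB, and a different design improves on the semicircle. Both converses come from one inequality that holds at every rate.**

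**For equal, small loss probabilities we lower the best granular gap known to us from $2.49$ dB to $2.38$ dB. We also prove that $2.49$ dB is optimal for a uniform source if the central codecells have equal lengths and one side codebook is uniform. The unrestricted constant for equal channels remains open.**

***Index Terms*—Multiple description quantization, high-resolution theory, index assignment, distortion product, convexity of quantizer cells.**

## I. Introduction

The high-resolution performance of the best scalar quantizer is given by the formula of Panter and Dite [10], whose converse covers every partition of the source alphabet. For two descriptions, the asymptotic results describe particular families of designs. Vaishampayan introduced the diagonal index assignments [13], which were analyzed in [14]. Later constructions improved on them several times [2], [7], [11]. It has therefore been unclear how much more a cleverer design could gain.

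Dumitrescu and Wu [4] gave a fast algorithm for the optimal balanced 2DSQ with convex codecells. To judge the cost of convexity, they compared it with the family of [14]. The comparison one would like to make is with the best of all 2DSQs. Convexity can preclude optimality [5], and on good channels it wastes most of the available index pairs.

This paper studies the unrestricted optimum in that situation. Our main tool is a lower bound obtained by redrawing the source sample within its codecell of the first description. This turns each codecell of the second description into a function on the line. The cost then separates into one elementary minimization per codecell, and the index assignment drops out.

Let each description have $K$ indices. Write the cost as $D_0+\lambda_1D_1+\lambda_2D_2$, where $D_0$ is the central distortion and $D_1,D_2$ are the side distortions. Consider a positive continuous density $f$ on a compact interval. We let $K\to\infty$, and then $\lambda_2\to0$ with $\lambda_1\gg\sqrt{\lambda_2}$. Theorem 1 shows that the least cost is

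$$
\frac{\|f\|_{1/3}}{K^2}\left(\frac{\lambda_1}{12}+\frac{\sqrt{\lambda_2}}{2\pi}+o(\sqrt{\lambda_2})\right).
$$

If instead $\lambda_2\ll\lambda_1\ll\sqrt{\lambda_2}$, Theorem 2 places the bracket between $0.1521\sqrt{\lambda_2}$ and $0.1553\sqrt{\lambda_2}$. Since $1/(2\pi)>0.159$, the two regimes have different constants. We know of no earlier converse of this accuracy for unrestricted 2DSQs with reliable channels.

The result for equal channels is less complete. We give a better design, and converses for two classes of quantizers with equal central codecells. We do not improve the unrestricted lower bound in that case.

Section II fixes the notation and reviews earlier results. Section III proves the lower bound. Section IV relates general densities to the uniform one. Sections V and VI treat unequal and equal channels, respectively, and Section VII concludes. The longer verifications are in the appendices.

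## II. Problem Formulation and Existing Results

Let $X$ have a positive continuous density $f$ on a compact interval, which we take to be $[0,1]$. Put $\|f\|_{1/3}=(\int f^{1/3})^3$.

A $(K_1,K_2)$-level 2DSQ consists of two measurable encoders $I(x)\in\{1,\dots,K_1\}$ and $J(x)\in\{1,\dots,K_2\}$, side codewords $a_i,b_j$, and central codewords $c_{ij}$. The level sets of $I$, of $J$ and of $(I,J)$ are called rows, columns and central codecells. Different indices may share a codeword. This does not change any infimum below, since codewords can be perturbed. The distortions are

$$
D_0=E(X-c_{IJ})^2,\qquad D_1=E(X-a_I)^2,\qquad D_2=E(X-b_J)^2 .
$$

Suppose the descriptions are lost independently, with probabilities $p_1,p_2\in(0,1)$. Up to an additive constant and a positive factor, the expected distortion is

$$
\mathcal L=D_0+\lambda_1D_1+\lambda_2D_2,\qquad \lambda_1=\frac{p_2}{1-p_2},\quad \lambda_2=\frac{p_1}{1-p_1}.
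$$

Let $\mathcal L_K^*$ be the infimum of $\mathcal L$ over all $(K,K)$-level 2DSQs, and define

$$
C_-=\liminf_{K\to\infty}\frac{K^2\mathcal L_K^*}{\|f\|_{1/3}},\qquad
C_+=\limsup_{K\to\infty}\frac{K^2\mathcal L_K^*}{\|f\|_{1/3}} .
$$

Every limit in $\lambda_1,\lambda_2$ is taken after this limit in $K$. With convex side codecells there are at most $2K-1$ central codecells, and the corresponding constant is $(\lambda_1+\lambda_2)/12+1/48$; see [4, Appendix B] for the balanced case.

Earlier work is usually summarized by a distortion product. For the uniform source on $[0,1]$, set

$$
\Pi=K_1^2K_2^2D_0\big(\sqrt{D_1}+\sqrt{D_2}\big)^2,\qquad
\bar\Pi=2K_1^2K_2^2D_0(D_1+D_2).
$$

Then $\Pi\le\bar\Pi$, with equality when $D_1=D_2$. We call $10\log_{10}((2\pi e)^2\Pi)$ the granular gap, and use $\bar\Pi$ in place of $\Pi$ for equal channels. This is the scale on which results for entropy-coded Gaussian sources are reported.

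- Diagonal assignments give $1/144$, or $3.07$ dB [14]. Asymmetric lattice designs are treated in [3].
- Unequal central codecells do better [6], [11]. The gap of $2.67$ dB found by Tian and Hemami [11] corresponds to $1/(16\pi^2)$.
- The two-stage quantizer of [12] was improved by Liu and Zhu [7]. Their gap of $2.49$ dB corresponds to $7/1152$, and is the best known to us.

Previous optimality results fix more of the design or use another criterion. In [16] the central quantizer and all side codebooks are translated lattices. In [1] the criterion is the maximum spread of a side codecell.

The benchmark for unrestricted 2DSQs comes from Ozarow's argument [9], [15]. Let $X$ be uniform and $Y=X+Z$, with $Z$ an independent Gaussian variable of variance $\sqrt{D_1D_2}$. The mutual information between $I$ and $J$ is at least $h(X)+h(Z)-h(Y|I)-h(Y|J)$. Jensen's inequality gives $H(I,J)\ge-\frac12\log(12D_0)$. Bounding the two conditional entropies by Gaussian ones yields

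$$
\Pi\ge\frac1{24\pi e},\tag{1}
$$

which is a gap of $1.53$ dB.

## III. A Lower Bound for Arbitrary Codecells

In this section the 2DSQ is defined on a measurable set $B\subset\mathbb R$ of finite measure $|B|$. The distortions are Lebesgue integrals over $B$, without normalization. Rows of measure zero are ignored.

Let $m_i$ be the measure of row $i$, and let $q_{ij}$ be the fraction of that row which lies in column $j$. To each column we attach the function

$$
q_j(x)=q_{I(x)j},\qquad x\in B .
$$

These functions are nonnegative and sum to one. Define

$$
T=\sum_j\int_Bq_j(x)(x-b_j)^2\,dx .
$$

This is the distortion of the second decoder when the sample is redrawn uniformly within its row after being encoded.

**Lemma 1.** We have $T\le D_1+(\sqrt{D_1}+\sqrt{D_2})^2$. Consequently, for $\theta,\lambda_2>0$,

$$
\kappa T\le\theta D_1+\lambda_2D_2,\qquad\text{where }\ \kappa=\Big(\frac4\theta+\frac1{\lambda_2}\Big)^{-1}.\tag{2}
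$$

**Proof.** Replacing each $a_i$ by the centroid of its row leaves $T$ unchanged and does not increase $D_1$. After this replacement,

$$
T=D_1+\sum_{i,j}m_iq_{ij}(a_i-b_j)^2=D_1+\int_B(a_{I(x)}-b_{J(x)})^2dx .
$$

The triangle inequality in $L^2(B)$ gives the first claim. Hence $T\le(2\sqrt{D_1}+\sqrt{D_2})^2$, and (2) follows from the Cauchy–Schwarz inequality. □

For parameters $\sigma\ge0$ and $\kappa,\mu,A>0$, define

$$
G(q)=\inf_{m>0}\Big\{\frac{m^2(q^2+\sigma)}{12}+\frac\mu m\Big\}=\frac{(6\mu)^{2/3}}4\,(q^2+\sigma)^{1/3},
$$

$$
\nu=\int_{\mathbb R}\ \sup_{q\ge0}\ q\big(A-G(q)-\kappa u^2\big)\,du.\tag{3}
$$

The integrand in (3) is nonnegative, as the choice $q=0$ shows.

**Proposition 1.** Every $(K_1,K_2)$-level 2DSQ on $B$ satisfies

$$
D_0+\sigma D_1+\kappa T\ \ge\ A|B|-\mu K_1-\nu K_2 .
$$

**Proof.** A set of measure $\ell$ has second moment at least $\ell^3/12$ about any point. Since $\sum_jq_{ij}=1$,

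$$
D_0\ge\sum_{i,j}m_iq_{ij}\frac{m_i^2q_{ij}^2}{12},\qquad
D_1\ge\sum_{i,j}m_iq_{ij}\frac{m_i^2}{12},\qquad
K_1\ge\sum_{i,j}m_iq_{ij}\frac1{m_i}.
$$

Adding these inequalities with weights $1,\sigma,\mu$ gives

$$
D_0+\sigma D_1+\mu K_1\ge\sum_{i,j}m_iq_{ij}G(q_{ij})=\sum_j\int_Bq_j(x)G(q_j(x))\,dx .
$$

Now add $\kappa T$ and subtract $A|B|=A\sum_j\int_Bq_j$. The right side becomes

$$
\sum_j\int_Bq_j(x)\big(G(q_j(x))+\kappa(x-b_j)^2-A\big)\,dx .
$$

By (3), each of its $K_2$ terms is at least $-\nu$. □

For $\sigma=0$, the last step is a form of the moment–entropy inequality for Rényi entropy of order $5/3$ [8]. Put

$$
c_0=\frac2{9\pi}\Big(\frac53\Big)^{3/2}\approx0.1522 .
$$

**Corollary.** For the uniform source on $[0,1]$, every 2DSQ satisfies

$$
K_1^2K_2^2\,D_0\Big[D_1+\big(\sqrt{D_1}+\sqrt{D_2}\big)^2\Big]\ \ge\ \frac{c_0^2}4=\frac{125}{2187\pi^2}.\tag{4}
$$

**Proof.** Take $\sigma=0$. For $t\ge0$, differentiation gives

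$$
\sup_{q\ge0}q(t-G(q))=\frac8{15\mu}\Big(\frac35\Big)^{3/2}t^{5/2}.
$$

Since $\int_{-1}^1(1-u^2)^{5/2}du=5\pi/16$, we obtain

$$
\mu\nu=\beta A^3,\qquad \beta=\frac\pi6\Big(\frac35\Big)^{3/2}\kappa^{-1/2}.
$$

Choose $A=1/(9\beta K_1K_2)$ and $\mu=A/(3K_1)$. Then $\nu K_2=A/3$, so

$$
A-\mu K_1-\nu K_2=\frac A3=\frac{c_0\sqrt\kappa}{K_1K_2}.\tag{5}
$$

Proposition 1 with $\kappa=D_0/T$ now gives $4K_1^2K_2^2D_0T\ge c_0^2$. Lemma 1 completes the proof. □

Inequality (4) is stronger than (1) whenever $D_2\ge1.73D_1$. As $D_1/D_2\to0$, it forces a gap of about $2.28$ dB.

## IV. Periodic Designs and General Densities

The following lemma carries Proposition 1 over to a general density. It is proved in Appendix A, together with Lemma 3.

**Lemma 2.** Let $0<\theta\le\lambda_1$ and $\sigma=\lambda_1-\theta$, and let $\kappa$ be given by (2). For all $\mu,A>0$, with $\nu$ given by (3),

$$
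C_-\ge A-\mu-\nu .
$$

For upper bounds we use *periodic designs*. A periodic design is a 2DSQ on the whole line with three properties:

- Its codecells and codewords are invariant under translation by $1$, up to relabeling.
- Its errors are bounded.
- Its central codecells are intervals, finitely many per period, decoded to their midpoints.

We denote its distortions, integrated over one period, by $d_0,d_1,d_2$.

**Lemma 3.** If a periodic design has $k$ indices per period in each description, then

$$
C_+\le k^2(d_0+\lambda_1d_1+\lambda_2d_2).
$$

We also use the refinement step of two-stage quantizers [12]. Replace every row index by $n_1$ copies and every column index by $n_2$ copies, keeping the side codewords. Cut every central codecell into $n_1n_2$ equal intervals, one for each pair of copies. This *$(n_1,n_2)$-refinement* divides $d_0$ by $(n_1n_2)^2$ and leaves $d_1,d_2$ unchanged.

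## V. Channels of Unequal Reliability

Our first theorem covers, in particular, a fixed loss probability $p_2$ and a vanishing $p_1$.

**Theorem 1.** If $\lambda_2\to0$ and $\lambda_1/\sqrt{\lambda_2}\to\infty$, then both $C_-$ and $C_+$ equal

$$
\frac{\lambda_1}{12}+(1+o(1))\frac{\sqrt{\lambda_2}}{2\pi}.
$$

**Proof.** *Lower bound.* Apply Lemma 2 with

$$
\theta=\lambda_2^{3/4},\qquad \mu=\frac\sigma6,\qquad A=\frac\sigma4+s,\qquad s=\frac{\sqrt\kappa}\pi .
$$

Eventually $\theta<\lambda_1$, so $\sigma>0$ and $G(q)=\frac\sigma4(1+q^2/\sigma)^{1/3}$.

Write $w=G(q)-\sigma/4\ge0$ and $t=s-\kappa u^2$. The expression maximized in (3) is $q(t-w)$. It is positive only if $w<t\le s$. In that case the inequality $(1+z)^3-1\le3z(1+z)^2$ gives

$$
q^2=\sigma\big[(1+4w/\sigma)^3-1\big]\le12w\,(1+4s/\sigma)^2 .
$$

The maximum of $\sqrt{12w}\,(t-w)$ over $0\le w\le t$ is $\frac43t^{3/2}$. Since $\int_{-1}^1(1-u^2)^{3/2}du=3\pi/8$,

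$$
\nu\le\Big(1+\frac{4s}\sigma\Big)\frac{\pi s^2}{2\sqrt\kappa}=\Big(1+\frac{4s}\sigma\Big)\frac s2 .
$$

Therefore

$$
C_-\ge\frac{\lambda_1-\theta}{12}+\frac{\sqrt\kappa}{2\pi}-\frac{2\kappa}{\pi^2\sigma}.
$$

Here $\kappa=\lambda_2/(1+4\lambda_2^{1/4})\sim\lambda_2$ and $\sigma\sim\lambda_1$. Both $\theta$ and $\kappa/\sigma$ are thus $o(\sqrt{\lambda_2})$, which proves the lower bound.

*Upper bound.* Let row $i$ be $[i,i+1)$, and let $a_i=b_i=i+\frac12$. For a large radius $\rho$, let $(q_k)$ be the probability vector on the integers $|k|<\rho$ that is proportional to $\sqrt{\rho^2-k^2}$. Cut row $i$ into intervals of lengths $q_k$, and assign the interval with index $k$ to column $i+k$.

This periodic design has one index per period in each description, and $d_1=1/12$. As $\rho\to\infty$, Riemann sums give

$$
\sum_kq_k^3\sim\frac3{\pi^2\rho^2},\qquad \sum_kk^2q_k\sim\frac{\rho^2}4 .
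$$

On the interval with index $k$, the error $b_{i+k}-x$ differs from $k$ by at most $1/2$. Hence $d_0\sim1/(4\pi^2\rho^2)$ and $d_2\sim\rho^2/4$. Taking $\rho^2=1/(\pi\sqrt{\lambda_2})$ in Lemma 3 finishes the proof. □

The semicircle design has $d_0d_2\to1/(16\pi^2)$, the constant that Tian and Hemami reached for balanced descriptions [11]. The new part of Theorem 1 is the converse: in this regime, no choice of codecells, codebooks or index assignment improves that constant. Under the convexity constraint, the term $\sqrt{\lambda_2}/(2\pi)$ would be replaced by $1/48+\lambda_2/12$, which does not tend to zero.

In the semicircle design all rows have the same length. When $\lambda_1$ is smaller, rows of unequal length become affordable, and they lower the cost.

**Theorem 2.** If $\lambda_2\to0$, $\lambda_1/\lambda_2\to\infty$ and $\lambda_1/\sqrt{\lambda_2}\to0$, then

$$
(c_0-o(1))\sqrt{\lambda_2}\le C_-\le C_+\le(c_1+o(1))\sqrt{\lambda_2},
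$$

where

$$
c_1=\frac{9\sqrt3}{16}\Big(\frac5{12}-\frac\alpha{18}\Big)^2\approx0.1552,\qquad
\alpha=1-\frac{\Gamma(5/3)^2}{\Gamma(7/3)}\approx0.3155 .
$$

**Proof.** Apply Lemma 2 with $\theta=\lambda_1$, so that $\sigma=0$ and $\kappa\sim\lambda_2$. Choose $A$ and $\mu$ as in (5) with $K_1=K_2=1$. This gives $C_-\ge c_0\sqrt\kappa$. The upper bound is proved in Appendix B. □

The ratio $c_1/c_0$ is below $1.02$, which is less than $0.09$ dB of cost. The products $c_0^2/4$ and $c_1^2/4$ correspond to gaps of $2.28$ dB and $2.45$ dB.

The design in Appendix B differs markedly from the semicircle design. Its second codebook is concentrated on a coarse lattice, and each row meets at most two lattice points.

## VI. Channels of Equal Reliability

We now take $\lambda_1=\lambda_2=\lambda$, which is the setting of [4].

**Theorem 3.** For the uniform source there are 2DSQs with $\bar\Pi<1/168.5$, a gap of about $2.38$ dB. For every density $f$ as in Section II and all sufficiently small $\lambda$,

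$$
C_+\le0.1090\sqrt\lambda .
$$

**Proof.** Let column $j$ be $[j,j+1)$, decoded to its midpoint. Then $d_2=1/12$.

Use $N$ rows per period, labeled by $\tau=-1+(2r-1)/N$ for $1\le r\le N$. Fix $0\le t<1$. Row $\tau$ consists of two central codecells:

- an interval of length $(1-t\tau)/(2N)$ in $[-\frac12,0)$;
- an interval of length $(1+t\tau)/(2N)$ in $[0,\frac12)$.

In each half-period, lay the intervals from left to right in increasing order of $\tau$. They fill it exactly. Decode each row to its centroid.

Each row has measure $1/N$. The distance between the midpoints of its two intervals is $\frac12-\frac t4(1-\tau^2)+O(1/N)$. As $N\to\infty$, we therefore have $N^2d_0\to(1+t^2)/48$ and

$$
16d_1\to\frac12\int_{-1}^1(1-t^2\tau^2)\Big(1-\frac t2(1-\tau^2)\Big)^2d\tau
=1-\frac{2t}3-\frac{t^2}5+\frac{2t^3}{15}-\frac{2t^4}{105}.
$$

For $t=1/6$ this gives

$$
N^2d_0(d_1+d_2)\to0.0029672\ldots<\frac1{337}.
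$$

Fix $N$ large enough that the left side is below $1/337$. Restricting the design to many periods and rescaling to $[0,1]$ proves the first claim.

The $(n,Nn)$-refinement has $Nn$ indices per period in each description. Lemma 3 gives

$$
C_+\le\frac{d_0}{n^2}+\lambda N^2n^2(d_1+d_2).
$$

As $\lambda\to0$ the best $n$ tends to infinity, and the right side becomes $(2+o(1))\sqrt{\lambda N^2d_0(d_1+d_2)}$. Since $2/\sqrt{337}<0.1090$, the second claim follows. □

For $t=0$ the central codecells are equal and $\bar\Pi\to7/1152$. As we understand it, this case is the design of Liu and Zhu [7]. The improvement comes from tilting the codecell lengths.

The next result limits what an index assignment can achieve with equal central codecells.

**Proposition 2.** Let the source be uniform on $[0,1]$, and let all nonempty central codecells have the same measure.

i) If all rows contain equally many central codecells, and all columns do too, then $\bar\Pi\ge1/180$, a gap of about $2.10$ dB.

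ii) If the second side codebook consists of the points $(j-\frac12)/L$, $1\le j\le L$, each repeated equally often, then $\bar\Pi\ge7/1152$. This constant is best possible.

Part ii) places no condition on the first codebook or on the index assignment. It is proved in Appendix C.

**Proof of i).** Let there be $M$ central codecells. A column meets $M/K_2$ rows, each of measure $1/K_1$. The function $q_j$ is constant on their union and vanishes elsewhere. Hence

$$
T\ge\frac1{12}\Big(\frac M{K_1K_2}\Big)^2,\qquad D_0\ge\frac1{12M^2}.
$$

The same bound holds for the quantity $T'$ obtained by exchanging the descriptions. Lemma 1 gives $T+T'\le5(D_1+D_2)$, and the claim follows. □

The design of Theorem 3 satisfies the codebook condition in ii). It is therefore strictly better than every design that has such a codebook and equal central codecells.

## VII. Conclusion

Redrawing the sample within a row gives a converse for 2DSQs that needs no assumption on the codecells. At high resolution it is sharp through order $\sqrt{p_1}$ when $p_1\to0$ and $p_2\gg\sqrt{p_1}$. It is within $0.09$ dB of the optimum when $p_1\ll p_2\ll\sqrt{p_1}$.

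Two constants remain undetermined. In Theorem 2 we expect the upper bound to be the more accurate one, but we have no proof. For equal channels, the unrestricted gap lies between $1.53$ dB and about $2.38$ dB.

## Appendix A. Proofs of Lemmas 2 and 3

Both proofs use the standard compander. Let $g=f^{1/3}/\int f^{1/3}$, so that $f=\|f\|_{1/3}\,g^3$. Let $\Phi(x)=\int_0^xg$. The function $g$ is uniformly continuous and bounded away from zero.

**Proof of Lemma 2.** Repeating a uniform quantizer in both descriptions shows that $\mathcal L_K^*=O(K^{-2})$. For each $K$, take a 2DSQ with $\mathcal L\le\mathcal L_K^*+K^{-3}$. We may assume that its codewords lie in $[0,1]$.

Fix $\varepsilon>0$. Choose $\delta>0$ such that $g(x')\le(1+\varepsilon)g(x)$ whenever $|x-x'|\le\delta$. Let $F$ be the set of points at which all three errors are at most $\delta$. By Chebyshev's inequality, $P(X\notin F)\to0$. The set $B=K\Phi(F)$ therefore has measure $K(1-o(1))$.

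Transport the codecells and codewords by the map $y=K\Phi(x)$. For $x\in F$ and any of its three codewords $z$,

$$
|K\Phi(x)-K\Phi(z)|\le(1+\varepsilon)Kg(x)|x-z| .
$$

Also $dy=Kg(x)\,dx$. So each distortion on $B$ is at most $(1+\varepsilon)^2K^3/\|f\|_{1/3}$ times the corresponding distortion for $f$. Applying (2) and Proposition 1 on $B$ gives

$$
(1+\varepsilon)^2\frac{K^3\mathcal L}{\|f\|_{1/3}}\ge A|B|-(\mu+\nu)K .
$$

Divide by $K$, let $K\to\infty$, and then let $\varepsilon\to0$. □

**Proof of Lemma 3.** On $[0,L]$ the periodic design uses $kL+O(1)$ indices of each description. Choose an integer $L=K/k-O(1)$ for which at most $K$ are used.

Encode $x$ by applying the design to $y=L\Phi(x)$. To decode, project the codeword $z$ onto $[0,L]$ and apply $(L\Phi)^{-1}$. Projection does not increase the error. Since $|y-z|$ is bounded, the error in $x$ is at most $(1+o(1))|y-z|/(Lg(x))$, uniformly in $x$.

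We have $f(x)\,dx=\|f\|_{1/3}\,g(x)^2dy/L$. Hence

$$
D_r\le(1+o(1))\,\|f\|_{1/3}\,\frac{d_r}{L^2},\qquad r=0,1,2,
$$

which proves the lemma. □

## Appendix B. The Upper Bound in Theorem 2

We first define weights $q_0(x)+q_1(x)=1$ on $[0,1]$. They specify how the mass near $x$ is shared between the column codewords $0$ and $1$.

Put $q_0=1$ on $[0,\frac13]$ and $q_1=1$ on $[\frac23,1]$. For $\frac13\le x\le\frac23$, let $s_0,s_1\in[0,1]$ be the unique solution of

$$
s_0^{3/2}+s_1^{3/2}=1,\qquad s_0-s_1=3(1-2x),
$$

and put $q_k=\sqrt{s_k}/(\sqrt{s_0}+\sqrt{s_1})$. The weights are continuous on $[0,1]$. Define

$$
u=(q_0^3+q_1^3)^{1/3},\qquad U=\int_0^1u\,dx,\qquad V=\int_0^1\big(q_0x^2+q_1(1-x)^2\big)dx .
$$

On the middle third,

$$
u=\frac1{\sqrt{s_0}+\sqrt{s_1}}=q_0s_0+q_1s_1,\qquad \frac{s_0}3+x^2=\frac{s_1}3+(1-x)^2 .
$$

It follows that

$$
\frac u3+q_0x^2+q_1(1-x)^2=\min\{x^2,(1-x)^2\}+\frac13\max\{s_0,s_1\}.
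$$

On the outer thirds the same identity holds with the maximum replaced by $1$.

Substitute $t=s_0-s_1$, so that $|dx|=|dt|/6$. The integral $\int_{-1}^1(1-\max\{s_0,s_1\})\,dt$ is the area of the part of the unit square where $s_0^{3/2}+s_1^{3/2}>1$. By the beta integral, this area equals $\alpha$. Thus

$$
\frac U3+V=\frac1{12}+\frac13-\frac\alpha{18}.
$$

The inequality of arithmetic and geometric means, applied to $U/9,U/9,U/9,V$, gives

$$
\sqrt{U^3V/3}\le\frac{9\sqrt3}{16}\Big(\frac U3+V\Big)^2=c_1 .\tag{6}
$$

Now construct a periodic design with column codewords $b_j=j$. Cut $[0,1]$ into $N$ intervals, each carrying the same integral of $u$. These are the rows, and they are decoded to their midpoints. Cut the row with midpoint $x$ into two intervals in the proportion $q_0(x):q_1(x)$, and assign them to columns $0$ and $1$.

The row with midpoint $x$ has length $(1+o(1))U/(Nu(x))$, uniformly in $x$. Therefore

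$$
d_0\sim\frac{U^3}{12N^2},\qquad d_1=O(N^{-2}),\qquad d_2\to V .
$$

The $(1,N)$-refinement has $N$ indices per period in each description. By Lemma 3,

$$
C_+\le(1+o(1))\Big(\frac{U^3}{12N^2}+\lambda_2VN^2\Big)+O(\lambda_1).
$$

Choose $N\sim(U^3/(12\lambda_2V))^{1/4}$. The bracket becomes $(1+o(1))\sqrt{\lambda_2U^3V/3}$. The claim follows from (6) and $\lambda_1=o(\sqrt{\lambda_2})$. □

## Appendix C. Proof of Proposition 2 ii)

Rescale so that $X$ is uniform on $[0,L]$ and the column codewords are half-integers. Let each be repeated $n$ times, so that $K_2=nL$. Let $\ell$ be the measure of a central codecell. Put

$$
S=D_1+D_2,\qquad r=\frac L{K_1n\ell}.
$$

Since $D_0\ge\ell^2/12$, we have $\bar\Pi\ge S/(6r^2)$. It suffices to show that $S\ge7r^2/192$.

A row contains at most $n$ central codecells with a given column codeword. It can therefore be split into at most $n$ groups, each consisting of codecells with distinct column codewords. Let $k$ be the size of the group containing $X$. There are at most $nK_1$ groups, so

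$$
E[1/k]\le1/r.\tag{7}
$$

Let $e(x)=(x-a_I)^2+(x-b_J)^2$, which is at least $(a_I-b_J)^2/2$. Any $k$ distinct half-integers have variance at least $(k^2-1)/12$. So the mean of $e$ over a group of size $k$ is at least

$$
s_k=\frac{k^2-1}{24}.
$$

We need a second bound. Let $\varphi(x)$ be the squared distance from $x$ to $\frac14+\frac12\mathbb Z$, and put $e'=e-\varphi+\frac1{48}$. Then $Ee'=S$ and $e'\ge e-\frac1{24}$. We claim that the mean of $e'$ over a group of size $k$ is at least

$$
s_k'=\frac{k^2-2}{24}\quad(k\ne2),\qquad s_2'=\frac7{48}.
$$

Only the case $k=2$ requires proof. If the two column codewords are not adjacent, the mean is at least $\frac12-\frac1{24}$. Otherwise they are $b=z\pm\frac12$ for an integer $z$. Take $c=z\pm\frac14$ correspondingly. We have $\varphi(x)\le(x-c)^2$ and

$$
(x-a)^2+(x-b)^2-(x-c)^2=(x+c-a-b)^2-2(a-c)(b-c).
$$

Hence $e'\ge\frac1{48}+\frac18\mp\frac12(a-z)$ on the two codecells. Their average is $7/48$, which proves the claim.

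Thus $S\ge E s_k$ and $S\ge E s_k'$. The inequalities in the middle column below hold for all integers $k\ge1$, as one checks directly. Combined with (7), they give the last column.

| Range of $r$ | Inequality | Lower bound on $S$ |
|---|---|---|
| $[3/2,\,2]$ | $s_k'\ge\frac13-\frac3{8k}$ | $\frac13-\frac3{8r}$ |
| $[2,\,5/2]$ | $s_k'\ge\frac7{12}-\frac7{8k}$ | $\frac7{12}-\frac7{8r}$ |
| $[5/2,\,3]$ | $s_k\ge\frac34-\frac5{4k}$ | $\frac34-\frac5{4r}$ |

Each lower bound is concave in $r$, and is at least the convex function $7r^2/192$ at both ends of its range. It is therefore at least $7r^2/192$ throughout that range.

For $r\le3/2$ we have $S\ge D_2\ge1/12\ge7r^2/192$. For $r\ge3$, Jensen's inequality and (7) give

$$
S\ge\frac{r^2-1}{24}\ge\frac{r^2}{27}\ge\frac{7r^2}{192}.
$$

The construction of Theorem 3 with $t=0$ shows that the constant cannot be increased. □
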